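# A short proof of Kantorovich's theorem for Newton's method on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a $C^1$-mapping from a finite-dimensional Lie group to its Lie algebra, with invertible differential at the initial point. Wang and Li proved that Newton's method converges to a zero of $f$, with the classical sharp error bounds, under a Lipschitz condition along one-parameter subgroups and Kantorovich's criterion $L\beta\le\frac12$. We give a short, self-contained proof under the same hypotheses. The residual is bounded above by a product $ab$ and the differential is bounded below by the sum $a+b$; a Newton step then subtracts the same number from $a$ and $b$. We also recover Wang and Li's convergence ball around a nonsingular zero, under the corresponding Lipschitz condition, and show that the limit is that zero.

**Keywords:** Newton's method, Lie group, Lipschitz condition, Kantorovich's theorem

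## 1 Introduction

Equations on Lie groups arise in eigenvalue computations and in the implicit integration of differential equations. For these purposes Mahony [9] and Owren and Welfert [12] introduced versions of Newton's method that move along one-parameter subgroups. For a mapping $f$ from a Lie group $G$ to its Lie algebra $\mathfrak g$, the iteration of [12] is

$$x_{n+1}=x_n\cdot\exp\big(-df_{x_n}^{-1}f(x_n)\big),\qquad n=0,1,\dots.\tag{1.1}$$

In Banach spaces, the basic semilocal result on Newton's method is Kantorovich's theorem. Its original proof [7] uses recurrence relations to show that the hypotheses hold again at each iterate. Most later proofs compare the iterates with the Newton sequence of a quadratic majorant; see Ortega's short proof [10] and the accounts [3, 8]. Other approaches use nondiscrete induction (Pták [13]), invariant sets (Ferreira and Svaiter [4]) or telescopic series (Argyros and Ren [2]). The sharp error bounds are due to Ostrowski [11] and to Gragg and Tapia [5].

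On Lie groups, Wang and Li [14, Theorem 3.1] proved Kantorovich's theorem for (1.1), with the Lipschitz condition imposed along one-parameter subgroups. Their proof sums that condition over all previous steps, applies the Banach lemma, and compares the result with the scalar Newton sequence. The monotonicity, convergence and closed form of that sequence are quoted from the literature. Further convergence results for (1.1) are given in [1, 6].

The aim of this note is a simpler proof of the theorem of Wang and Li, including its error bounds and the limiting case $L\beta=\frac12$. We scale the mapping so that the Lipschitz constant is $2$, and write the other hypotheses on the scaled mapping $F$ as

$$\|F(x)\|\le ab,\qquad \|dF_xu\|\ge(a+b)\|u\|.$$

The Newton step has length at most $s=ab/(a+b)$. After the step, the two bounds become

$$s^2=(a-s)(b-s)\qquad\text{and}\qquad a+b-2s=(a-s)+(b-s),$$

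so they keep their form. Moreover, the smaller parameter is itself the sharp error bound. Thus the proof needs no Banach lemma, no summation of the Lipschitz condition over previous steps, and no separate convergence theory for the scalar sequence.

The idea of hypotheses that reproduce themselves is Kantorovich's [7]. The closest later proof is that of [4], which also normalizes the mapping and propagates a bound on the residual. The parameters $a,b$ are the distances from a scalar Newton iterate to the two zeros of the majorant. These numbers, and the fact that each step squares their ratio, are classical tools for error bounds; see [11, 5, 15] and [4, §4.1]. Our contribution is to state the induction hypothesis in terms of them, so that one induction does the work of the separate operator and scalar arguments.

Section 2 fixes the notation, and Section 3 contains the proof. In Section 4 the same lemma gives the convergence ball of [14, Theorem 3.2] around a nonsingular zero. There we also answer the question, left open in [14], whether the limit is that zero.

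## 2 Notions and preliminaries

As in [14], $G$ is a finite-dimensional Lie group with identity $e$, and its Lie algebra $\mathfrak g$ carries an inner product with norm $\|\cdot\|$. The space $\mathcal L(\mathfrak g)$ of linear operators has the operator norm. For a $C^1$-mapping $f:G\to\mathfrak g$, define $df_x\in\mathcal L(\mathfrak g)$ by $df_xu=\frac{d}{dt}\big|_{t=0}f(x\cdot\exp tu)$. The fundamental theorem of calculus gives

$$f(x\cdot\exp u)=f(x)+\int_0^1df_{x\cdot\exp tu}\,u\,dt.\tag{2.1}$$

For $x,y\in G$ and $r>0$, with $\inf\emptyset=+\infty$, set

$$\varrho(x,y):=\inf\Big\{\sum_{i=1}^k\|u_i\|\ :\ k\ge1,\ y=x\cdot\exp u_1\cdots\exp u_k\Big\},\qquad C_r(x):=\{y:\varrho(x,y)<r\}.$$

We recall why $\varrho$ is a complete distance inducing the topology of $G$. By definition it is symmetric and left invariant, it satisfies the triangle inequality, and $\varrho(x,x\cdot\exp u)\le\|u\|$. The last inequality makes each $C_r(x)$ a neighborhood of $x$. Conversely, $\varrho$ dominates the left invariant Riemannian distance, for which the arc $x\cdot\exp tu$, $0\le t\le1$, has length $\|u\|$. Finally, some closed ball of positive radius around $e$ is compact, and every Cauchy sequence eventually lies in a left translate of it.

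**Definition 2.1** ([14]). A mapping $T:G\to\mathcal L(\mathfrak g)$ satisfies the *$L$-Lipschitz condition on $C_r(x)$* if

$$\|T(z\cdot\exp u)-T(z)\|\le L\|u\|\qquad\text{whenever }\ \varrho(x,z)+\|u\|<r.$$

By the triangle inequality, this condition passes from $C_r(x)$ to $C_{r'}(y)$ whenever $\varrho(x,y)+r'\le r$.

**Definition 2.2.** Let $0<a\le b$. A $C^1$-mapping $F:G\to\mathfrak g$ satisfies the *$(a,b)$-condition at $x$* if

1. $dF$ satisfies the $2$-Lipschitz condition on $C_a(x)$;
2. $\|dF_xu\|\ge(a+b)\|u\|$ for each $u\in\mathfrak g$;
3. $\|F(x)\|\le ab$.

## 3 Convergence criterion

Given $0<a_0\le b_0$, define

$$s_n:=\frac{a_nb_n}{a_n+b_n},\qquad a_{n+1}:=a_n-s_n=\frac{a_n^2}{a_n+b_n},\qquad b_{n+1}:=b_n-s_n=\frac{b_n^2}{a_n+b_n}.\tag{3.1}$$

Then $0<a_n\le b_n$. Each step divides $a_n$ by $1+b_n/a_n$ and squares the ratio $b_n/a_n$. Hence, with $\kappa:=b_0/a_0\ge1$,

$$a_n=\frac{a_0}{\prod_{k=0}^{n-1}\big(1+\kappa^{2^k}\big)}=\frac{a_0}{\sum_{j=0}^{2^n-1}\kappa^j}\le2^{-n}a_0.\tag{3.2}$$

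**Lemma 3.1.** *Suppose that $F$ satisfies the $(a_0,b_0)$-condition at $x_0$. Then Newton's sequence $\{x_n\}$ for $F$ is well-defined and converges to a zero $x^*$ of $F$. For each $n$, the $(a_n,b_n)$-condition holds at $x_n$, and*

$$\varrho(x_{n+1},x_n)\le\|dF_{x_n}^{-1}F(x_n)\|\le s_n,\qquad\varrho(x_n,x^*)\le a_n.\tag{3.3}$$

**Proof.** Assume that the $(a_n,b_n)$-condition holds at $x_n$. Then $dF_{x_n}$ is injective, hence invertible since $\dim\mathfrak g<\infty$. The step $v:=-dF_{x_n}^{-1}F(x_n)$ satisfies $(a_n+b_n)\|v\|\le\|F(x_n)\|\le a_nb_n$, so

$$\varrho(x_{n+1},x_n)\le\|v\|\le s_n=a_n-a_{n+1}.\tag{3.4}$$

Thus the Lipschitz condition passes from $C_{a_n}(x_n)$ to $C_{a_{n+1}}(x_{n+1})$. Since $s_n<a_n$, it also gives $\|dF_{x_n\cdot\exp tv}-dF_{x_n}\|\le2ts_n$ for $0\le t\le1$. Therefore

$$\|dF_{x_{n+1}}u\|\ge(a_n+b_n-2s_n)\|u\|=(a_{n+1}+b_{n+1})\|u\|\qquad\text{for each }u\in\mathfrak g,$$

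and, by (2.1) and $F(x_n)=-dF_{x_n}v$,

$$\|F(x_{n+1})\|=\Big\|\int_0^1(dF_{x_n\cdot\exp tv}-dF_{x_n})\,v\,dt\Big\|\le s_n^2=a_{n+1}b_{n+1}.$$

So the $(a_{n+1},b_{n+1})$-condition holds at $x_{n+1}$, which completes the induction.

By (3.4), $\varrho(x_n,x_m)\le a_n-a_m$ for $m\ge n$, and $a_n\to0$ by (3.2). Hence $\{x_n\}$ converges to a point $x^*$ with $\varrho(x_n,x^*)\le a_n$. Finally, $F(x^*)=0$ because $\|F(x_n)\|\le a_nb_0\to0$. $\square$

We now state the theorem of Wang and Li. Let $f:G\to\mathfrak g$ be a $C^1$-mapping, let $df_{x_0}$ be invertible, and let $L>0$. Put $\beta:=\|df_{x_0}^{-1}f(x_0)\|$ and $\lambda:=L\beta$. When $\lambda\le\frac12$, the polynomial $h(t):=\frac L2t^2-t+\beta$ has the zeros

$$r_1=\frac{1-\sqrt{1-2\lambda}}{L},\qquad r_2=\frac{1+\sqrt{1-2\lambda}}{L}.$$

Write $\xi:=r_1/r_2$, and let $t_0:=0$ and $t_{n+1}:=t_n-h(t_n)/h'(t_n)$. No property of $\{t_n\}$ will be assumed.

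**Theorem 3.1** ([14, Theorem 3.1]). *Let $\lambda=L\beta\le\frac12$, and let $df_{x_0}^{-1}df$ satisfy the $L$-Lipschitz condition on $C_{r_1}(x_0)$. Then the iterates (1.1) starting at $x_0$ are well-defined and converge to a zero $x^*$ of $f$. For each $n\ge0$,*

$$\varrho(x_{n+1},x_n)\le\|df_{x_n}^{-1}f(x_n)\|\le t_{n+1}-t_n,\tag{3.5}$$

$$\varrho(x_n,x^*)\le\frac{\xi^{2^n-1}}{\sum_{j=0}^{2^n-1}\xi^j}\,r_1.\tag{3.6}$$

**Proof.** If $\beta=0$, both sequences are constant and there is nothing to prove. Let $\beta>0$ and put $F:=\frac2L\,df_{x_0}^{-1}f$. This mapping has the same zeros and the same Newton steps as $f$. Its differential satisfies the $2$-Lipschitz condition on $C_{r_1}(x_0)$, and

$$dF_{x_0}=\tfrac2LI=(r_1+r_2)I,\qquad\|F(x_0)\|=\tfrac{2\beta}L=r_1r_2.$$

So Lemma 3.1 applies with $(a_0,b_0)=(r_1,r_2)$. By (3.2) with $\kappa=1/\xi$, the right-hand side of (3.6) is $a_n$.

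It remains to identify $s_n$ with $t_{n+1}-t_n$. The identity $h(t_n+t)=\frac L2(a_n-t)(b_n-t)$ holds for $n=0$. If it holds for $n$, then $h'(t_n)\neq0$ and $t_{n+1}-t_n=s_n$, and replacing $t$ by $s_n+t$ gives it for $n+1$. $\square$

**Remark 3.1.** In the manuscript of [14], the middle term of (3.5) is displayed as $\|df_{x_0}^{-1}f(x_n)\|$. This is a misprint, and (3.5) is what the proof there establishes. Indeed, for $G=\mathbb R$, $f=h$, $x_0=0$ and $\beta>0$, one has $\varrho(x_2,x_1)=h(\beta)/(1-\lambda)>h(\beta)=|df_{x_0}^{-1}f(x_1)|$. The upper bound does hold for the displayed term as well, since Lemma 3.1 gives

$$\|df_{x_0}^{-1}f(x_n)\|=\frac{\|F(x_n)\|}{a_0+b_0}\le\frac{a_nb_n}{a_n+b_n}=t_{n+1}-t_n.$$

**Remark 3.2.** We compare the argument with the simplified Banach space proof in [4], leaving aside the uniqueness and rate statements proved there. That proof first shows that the scalar sequence is well-defined, increasing and convergent (Propositions 2 and 3, Corollary 4). It then bounds the inverse of the derivative by the Banach lemma (Proposition 5), estimates the Taylor remainder (Proposition 6), and compares the two iterations (Lemma 7, Proposition 8). An appendix gives the closed form of the error bound for $\lambda<\frac12$.

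The proof above keeps the Taylor estimate and the passage to the limit. The inverse estimate, which on a group becomes the chain argument of [14, Lemma 2.1], is replaced by one triangle inequality; here finite dimensionality is used. The scalar theory reduces to (3.1) and (3.2), which cover $\lambda<\frac12$ and $\lambda=\frac12$ together. In contrast with the proof by recurrence relations, Kantorovich's criterion need not be checked again at each step, because it has become the automatic inequality $4ab\le(a+b)^2$.

## 4 Application to convergence domains

This section is not needed for Theorem 3.1. Let $L>0$ and $0<r\le\frac1{4L}$, and put

$$R:=\frac{1-\sqrt{1-4Lr}}{L}=\frac{4r}{1+\sqrt{1-4Lr}},$$

so that $2r\le R\le\frac1L$.

**Theorem 4.1.** *Let $f:G\to\mathfrak g$ be a $C^1$-mapping with $f(x^*)=0$ and $df_{x^*}$ invertible. Let $df_{x^*}^{-1}df$ satisfy the $L$-Lipschitz condition on $C_R(x^*)$. Then, for each $x_0\in C_r(x^*)$, the iterates (1.1) are well-defined and converge to $x^*$. The convergence is quadratic in the sense that $\varrho(x_n,x^*)\le Rq^{2^n-1}$ for some $q\in(0,1)$ depending on $x_0$.*

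**Proof.** Put $F:=\frac2L\,df_{x^*}^{-1}f$. Let $0<\delta\le R$ and $x\in C_\delta(x^*)$. Join $x^*$ to $x$ by a unit speed path $c$ of length less than $\delta$, made of finitely many arcs $t\mapsto z\cdot\exp tu$. This path stays in $C_\delta(x^*)$, so that ball is connected. Adding the Lipschitz estimates along the arcs gives $\|dF_{c(t)}-\frac2LI\|\le2t$. Thus $\|(F\circ c)'(t)\|\le\frac2L+2t$ away from the corners, and

$$\big\|dF_x-\tfrac2LI\big\|<2\delta,\qquad\|F(x)\|\le\tfrac{2\delta}L+\delta^2.\tag{4.1}$$

Taking $\delta=R$ shows that $dF$ is invertible throughout $C_R(x^*)$. By the inverse function theorem, the set $Z$ of zeros of $F$ in $C_R(x^*)$ is discrete.

Now let $0<\delta\le r$ and put

$$a_0:=\frac{1-\sqrt{1-4L\delta}}L-\delta,\qquad b_0:=\frac{1+\sqrt{1-4L\delta}}L-\delta.$$

Then $a_0+b_0=\frac2L-2\delta$ and $a_0b_0=\frac{2\delta}L+\delta^2$, so $0<a_0\le b_0$. Also $\delta+a_0\le R$. By (4.1), $F$ satisfies the $(a_0,b_0)$-condition at every $x_0\in C_\delta(x^*)$. By Lemma 3.1 and (3.2), the iterates are well-defined and converge to a zero $N(x_0)$, with

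$$\varrho(x_n,N(x_0))\le a_0\min\big\{2^{-n},\ (a_0/b_0)^{2^n-1}\big\}.\tag{4.2}$$

In particular $\varrho(x^*,N(x_0))<\delta+a_0\le R$, so $N(x_0)\in Z$.

Take $\delta=r$. Each $x_n$ depends continuously on $x_0\in C_r(x^*)$, and the convergence is uniform by (4.2). So $N$ is a continuous mapping from a connected set to the discrete set $Z$. It is therefore constant, with value $N(x^*)=x^*$.

For the rate, choose $\delta$ with $\varrho(x^*,x_0)<\delta<r$. Then $q:=a_0/b_0<1$, and (4.2) gives the stated bound. $\square$

**Remark 4.1.** The proof of [14, Theorem 3.2] uses the Lipschitz condition on the ball of radius $3r/(1-Lr)$. This radius is at least $R$, since $4(1-Lr)=3+w^2\le3(1+w)$ for $w=\sqrt{1-4Lr}$. The conclusion there is convergence to some zero $y^*$. The equality $y^*=x^*$ is obtained in [14] on a possibly smaller domain, or for compact connected groups with a bi-invariant metric (Corollaries 3.2–3.4). Theorem 4.1 gives it on all of $C_r(x^*)$, for every finite-dimensional Lie group.
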